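# How faithful can a Fréchet map be? Sharp distortion rates for SPD matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fréchet map represents a point by its distances to finitely many reference points. We determine how well such maps can preserve distances on a ball of radius $\rho$ in $\mathit{SPD}(n)$. In the Euclidean norm, the least possible distortion is $e^{\sqrt5\rho/4}$ for every $n\ge4$, up to a factor linear in $\rho$. In the maximum norm, any fixed distortion $D>1$ can be achieved, and the number of reference points required is exponential in $\rho$. The exponent is exactly $n/(2\sqrt2)$ above a threshold of order $D\approx n^{1/4}$. It is of order $n^{3/2}/D^2$ below the threshold, and it equals the volume entropy for $D$ near $1$. We also find the exact tradeoff when $D$ grows with $\rho$.

## 1. Introduction

A fast way to cluster manifold data is to map them to a Euclidean space and run $k$-means there. Shi, Charon, Mang, Labate and Azencott [15] proposed the Fréchet map for this purpose, chiefly on the manifold $\mathit{SPD}(n)$ of symmetric positive definite matrices. They prove that it is $1$-Lipschitz for the maximum norm. They also exhibit clusters far from the identity on which it outperforms the log-Euclidean embedding, and they attribute this to lower distortion [15, Proposition 1 and Section 4.2].

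A Lipschitz bound does not prevent distinct clusters from collapsing onto each other. For that, one needs a reverse inequality. We therefore ask: *how small can the distortion of a Fréchet map be on a ball of $\mathit{SPD}(n)$, and how many reference points does a prescribed distortion require?*

### 1.1. Contributions

- For the Euclidean norm, we find the optimal growth rate of the distortion when the number of reference points is unrestricted (Theorem 1).
- For the maximum norm, we find the exponential cost of a fixed distortion $D$. The exponent is exact for $D$ near $1$ and for $D\ge34n^{1/4}$, and is correct up to an absolute factor in between (Theorem 2).
- We give a variational formula for this cost that holds uniformly for all $D\ge34n^{1/4}$ (Theorem 3).

In particular, **with enough reference points, Fréchet maps have exponentially smaller Euclidean distortion than the log-Euclidean embedding, but that distortion is still exponential in the radius.**

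### 1.2. Limitations

- The results concern the worst pair in a ball. Reference points adapted to a particular dataset can do better on that dataset.
- Multiplicative constants depend on $n$, and the powers of $\rho$ are not optimized.
- The constructions use distant reference points. We do not study their numerical conditioning and report no experiments.

### 1.3. Related Work

Distance coordinates are classical in the embedding theory of finite metric spaces [4, 13]. Lower bounds for them appear in [3], and embeddings from few landmarks are studied in [11]. The closest Riemannian result is that of Katz and Katz [10]: on a compact manifold, distances to a sufficiently fine net have distortion close to $1$ in the maximum norm. A net of our ball has at least $e^{cn^{3/2}\rho}$ points for large $\rho$. Theorem 2 shows when this exponent can be lowered, and by how much.

The affine-invariant distance does not embed isometrically in Hilbert space, which also restricts the kernels built from it [6, 12]. Those results do not give distortion rates for distance coordinates, and we know of no earlier determination of these rates.

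Busemann functions have been used as features on symmetric spaces, for example in [14]. We select ours with the standard sampling theorems of [7, 16]. Proposition 3(b) is a version of the higher-rank shadow lemma [1], and the bound on logarithmic derivatives in Appendix A is classical for multivalent functions [8]. The main new estimates are Propositions 2, 3(a), 4 and 5(a).

### 1.4. Layout

Section 2 defines distortion. Section 3 states the results and derives them from four probability estimates, which are proved in the appendices. Section 4 concludes.

## 2. Background and general framework

### 2.1. The distortion of a Fréchet map

Given reference points $r_1,\dots,r_\ell$ in a Riemannian manifold, the $p$-Fréchet map is $F^p(x)=(d(x,r_i)^p)_{i\le\ell}$. We work with $F=F^1$ and treat other powers in Remark 3.

**Definition 1.** Fix a norm on $\mathbb R^\ell$. The *distortion* of $F$ on a set $B$ is
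$$\sup_{x\ne x'\in B}\frac{\|F(x)-F(x')\|}{d(x,x')}\cdot\sup_{x\ne x'\in B}\frac{d(x,x')}{\|F(x)-F(x')\|}.$$

We consider the maximum norm and the Euclidean norm, which is the one used by $k$-means. Distance functions have unit gradients. Hence, on a ball in a manifold of dimension $m$, the first factor equals $1$ for the maximum norm. For the Euclidean norm it lies between $\sqrt{\ell/m}$ and $\sqrt\ell$.

### 2.2. Fréchet maps on Euclidean space

In $\mathbb R^m$, take $r_i=-te_i$. As $t\to\infty$, the functions $d(x,r_i)-t$ converge to the coordinates $x_i$ in $C^1$ on every ball. So $m$ reference points give Euclidean distortion arbitrarily close to $1$, whatever the radius. The growth found below is an effect of curvature.

## 3. SPD matrices

Throughout, $n\ge2$ and $\rho\ge2$. Positive constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $n$ unless indicated. Unmarked norms are Euclidean or Frobenius norms.

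### 3.1. The manifold $\mathit{SPD}(n)$ and its balls

The affine-invariant distance is $d(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|$. Let $\mathcal B_\rho$ be the closed ball of radius $\rho$ about the identity. It is geodesically convex.

Write the eigenvalues of $P$ as $e^{2y_1}\ge\dots\ge e^{2y_n}$. Then $P\in\mathcal B_\rho$ if and only if $y=y(P)$ belongs to
$$\mathcal Y_\rho=\{y\in\mathbb R^n:\ y_1\ge\dots\ge y_n,\ \|y\|\le\rho/2\}.$$
The length and the largest gap of this spectrum are
$$L(y)=y_1-y_n\le\lambda:=\rho/\sqrt2,\qquad G(y)=\max_k\,(y_k-y_{k+1}).$$

The differential of the exponential map at $\log P$ has singular values $1$ and $\sinh(y_i-y_j)/(y_i-y_j)$. Thus the log-Euclidean embedding $P\mapsto\log P$ of [2] has distortion $\sinh(\lambda)/\lambda$ on $\mathcal B_\rho$. Its exponential rate in $\rho$ is $1/\sqrt2\approx0.707$.

### 3.2. Distortion of the Fréchet map on $\mathit{SPD}(n)$

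Reference points may lie anywhere in $\mathit{SPD}(n)$. Let $\mathcal D_n(\rho)$ be the infimum of the Euclidean distortion on $\mathcal B_\rho$ over all finite lists of reference points.

**Theorem 1.** *We have $c\rho^{-1}e^{\kappa_n\rho}\le\mathcal D_n(\rho)\le C\rho\, e^{\kappa_n\rho}$, where*
$$\kappa_2=\frac1{2\sqrt2},\qquad\kappa_3=\frac3{4\sqrt2},\qquad\kappa_n=\frac{\sqrt5}4\approx0.559\quad(n\ge4).$$

Let $\ell_n(\rho,D)$ be the least number of reference points giving distortion at most $D$ on $\mathcal B_\rho$ in the maximum norm. Put
$$\tau_n=\frac n{2\sqrt2},\qquad\sigma_n=\sqrt{\frac{n(n^2-1)}{12}}.$$
The maximum of $\sum_{i<j}(y_i-y_j)$ on $\mathcal Y_\rho$ is $\sigma_n\rho$. So $\sigma_n$ is the volume entropy, the exponential growth rate of the volume of $\mathcal B_\rho$.

**Theorem 2.** *For every $D>1$,*
$$c_{n,D}\,e^{h_-\rho}\le\ell_n(\rho,D)\le C_{n,D}\,\rho\,e^{h_+\rho},$$
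*where*
$$h_-=\max\Big\{\tau_n,\frac{n^{3/2}}{256D^2}\Big\},\qquad h_+=\min\Big\{\sigma_n,\ \max\Big\{\tau_n,\frac{408\,n^{3/2}}{D^2}\Big\}\Big\}.$$
*Moreover, there is $\epsilon_n>0$ such that $h_-$ can be replaced by $\sigma_n$ when $D\le1+\epsilon_n$.*

The exponent is therefore exactly $\tau_n$ for $D\ge34n^{1/4}$, and is strictly larger for $D\le n^{1/4}/10$.

To treat growing $D$, define the *cost* of a closed interval $J$ by
$$\phi_y(J)=|J|+\sum_{i=1}^n\operatorname{dist}(y_i,\mathbb R\setminus J).$$
For $\delta\ge0$, set
$$\Phi_\delta(y)=\min\{\phi_y(J):\ J\subset[y_n,y_1],\ |J|=(L(y)-\delta)_+\},\qquad H_n(\rho,\delta)=\max_{y\in\mathcal Y_\rho}\Phi_\delta(y).$$
Extending or shortening $J$ shows that $H_n$ is $(n+1)$-Lipschitz in $\delta$.

**Theorem 3.** *Uniformly in $D\ge34n^{1/4}$,*
$$\log\ell_n(\rho,D)=H_n(\rho,\log D)+O(\log\rho).$$

The formula simplifies at both ends of its range.

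**Proposition 1.** *If $\delta\le\lambda/3$, then $H_n(\rho,\delta)=\tau_n\rho-(n-1)\delta$. If $\delta\ge3\lambda/4$, then $H_n(\rho,\delta)=(\lambda-\delta)_+$.*

*Proof.* Both lower bounds follow from $y=(\lambda/2,0,\dots,0,-\lambda/2)$. For the upper bounds we may assume $\omega:=L(y)-\delta>0$.

Suppose $\delta\le\lambda/3$. Consider the two intervals of length $\omega$ at the ends of $[y_n,y_1]$, whose midpoints are $\delta$ apart. Each $y_i$ with $1<i<n$ contributes at most $\max\{\omega/2,\omega-\delta\}\le\lambda-2\delta$ to the sum of their costs. Their average cost is thus at most
$$\lambda-\delta+\tfrac{n-2}2(\lambda-2\delta)=\tau_n\rho-(n-1)\delta.$$

Suppose $\delta\ge3\lambda/4$. The interval $[y_n+\delta,y_1]$ costs at most $\sum_i(y_i-y_n-\delta)_+$. If $j\ge1$ of these terms are positive, Cauchy–Schwarz bounds the sum by
$$\lambda\sqrt{(j^2+j)/2}-j\delta\le\lambda(3j+1)/4-j\delta\le\lambda-\delta.\qquad\square$$

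**Remark 1.** These two expressions do not cover the middle range. For $n=4$ and $\delta=\lambda/2$ both equal $\lambda/2$, whereas $y\propto(3,1,-1,-3)$ gives the larger value $(\sqrt{10}/2-1)\lambda$.

### 3.3. What one reference point can detect

Fix a nonconstant $y\in\mathcal Y_\rho$, and let $g=\operatorname{diag}(e^{y_i})$ and $X=g^2$. For a symmetric matrix $V$ of unit norm and a reference point $R\ne X$, put
$$\partial_V(R)=\frac d{dt}\Big|_{t=0}d(ge^{tV}g,R)=\frac{\operatorname{Tr}(V\log A)}{\|\log A\|},\qquad A=gR^{-1}g.$$
Cauchy–Schwarz gives
$$\partial_V(R)^2\le\sum_w(w^{\mathsf T}Vw)^2,\tag{1}$$
where $w$ runs over an orthonormal eigenbasis of $A$.

In the next two statements, $R=UR_0U^{\mathsf T}$ with $U$ Haar distributed in $O(n)$. The bounds are uniform in $R_0\in\mathit{SPD}(n)$.

**Proposition 2.** *For $V=(e_1e_n^{\mathsf T}+e_ne_1^{\mathsf T})/\sqrt2$ and every $\delta\ge0$,*
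$$\Pr\big(|\partial_V(R)|\ge e^{-\delta}\big)\lesssim(1+\delta)\,e^{-\Phi_\delta(y)}.$$

**Proposition 3.** *Let $D>1$. One can choose $y$ and $V$ so that $\Pr(|\partial_V(R)|\ge1/D)$ is at most:*

*(a) $C_{n,D}\exp(-n^{3/2}\rho/(256D^2))$, if $n\ge4$;*

*(b) $Ce^{-\sigma_n\rho}$, if $D\le1+\epsilon_n$ for a suitable $\epsilon_n>0$.*

The proofs are in Appendices A and B.

### 3.4. Reference point selection

For $U\in O(n)$, let $W_k$ be the span of the first $k$ columns. Let $\det(P|W)$ be the determinant of the quadratic form $P$ in an orthonormal basis of $W$, with $\det(P|W_0)=1$. For a unit vector $\xi$ with $\xi_1\ge\dots\ge\xi_n$, define
$$b_{U,\xi}(P)=\sum_{k=1}^n\xi_k\log\frac{\det(P|W_k)}{\det(P|W_{k-1})}.$$
This is the Busemann function of the ray $R_t=Ue^{-t\operatorname{diag}(\xi)}U^{\mathsf T}$ [5, Chapter II.10]. It is geodesically convex and $1$-Lipschitz, and $d(\cdot,R_t)-t\to b_{U,\xi}$ in $C^1$ on compact sets [9].

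For $P\ne Q$, set
$$s_U(P,Q)=\max_\xi\frac{|b_{U,\xi}(P)-b_{U,\xi}(Q)|}{d(P,Q)}\le1.$$
Probabilities again refer to Haar measure.

**Lemma 1.** *(a) Suppose $\Pr(s_U(P,Q)\ge1/D)\ge q>0$ for all distinct $P,Q\in\mathcal B_\rho$. Then, for every $\theta>1$,*
$$\ell_n(\rho,\theta D)\le C_{n,\theta}\,q^{-1}\log(2/q).$$

*(b) Suppose that for each such pair there is $\varepsilon>0$ with $\varepsilon^2\Pr(s_U(P,Q)\ge\varepsilon)\ge D^{-2}$. Then $\mathcal D_n(\rho)\lesssim D$.*

*Proof.* In (b), fix $\theta=2$. The function $\max_\xi|\langle\xi,\cdot\rangle|$ is a norm on $\mathbb R^n$. We lose at most a factor $\sqrt\theta$ by restricting $\xi$ to a finite set $\mathcal C$ of normalized integer vectors, depending only on $n$ and $\theta$. The sets
$$\Big\{U:\ \max_{\xi\in\mathcal C}|b_{U,\xi}(P)-b_{U,\xi}(Q)|\ge t\Big\}$$
are semialgebraic, with complexity bounded independently of $P,Q,t$. So this family has bounded VC dimension [13, Chapter 10].

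For (a), the $\varepsilon$-net theorem [7] gives at most $C_{n,\theta}q^{-1}\log(2/q)$ matrices $U_i$ meeting every member of measure at least $q$. The functions $b_{U_i,\xi}$, $\xi\in\mathcal C$, then have distortion at most $\sqrt\theta D$ in the maximum norm.

For (b), the relevant sets have measure at least $D^{-2}$. By uniform convergence of frequencies [16], there are $U_1,\dots,U_N$ such that every member of measure $q\ge D^{-2}$ contains at least $qN/2$ of them. The Euclidean distance between the images of $P$ and $Q$ then lies between $c\sqrt N\,d(P,Q)/D$ and $C\sqrt N\,d(P,Q)$.

Finally, replace each Busemann function by $d(\cdot,R_t)-t$. Since the ball is convex, the Lipschitz constant of the error on it tends to zero as $t\to\infty$. $\square$

The next two estimates are proved in Appendices C and D. The first is the counterpart of Proposition 2.

**Proposition 4.** *Let $P,Q\in\mathcal B_\rho$ be distinct and let $y=y(P)$. Choose a closed interval $J_{ij}\subset[y_j,y_i]$ for every $i<j$. Then for some $i<j$,*
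$$\Pr\Big(s_U(P,Q)\ge c\rho^{-1}e^{|J_{ij}|-(y_i-y_j)}\Big)\gtrsim e^{-\phi_y(J_{ij})}.$$

**Proposition 5.** *Let $P,Q\in\mathcal B_\rho$ be distinct.*

*(a) For every integer $h\ge1$,*
$$\Pr\big(s_U(P,Q)\ge(128h)^{-1/2}\big)\gtrsim\exp\big(-\rho\max\{\tau_n,\sqrt2\,n^{3/2}/h\}\big).$$

*(b) For every $D>1$, we have $\Pr(s_U(P,Q)\ge1/D)\ge c_{n,D}\,e^{-\sigma_n\rho}$.*

### 3.5. Proofs of the theorems

We use two observations. First, conjugating all reference points by the same $U\in O(n)$ does not change the distortion on $\mathcal B_\rho$. If the distortion in the maximum norm is at most $D$, then for almost every $U$ some conjugated reference point satisfies $|\partial_V|\ge1/D$. (For $X$ on the boundary, use continuity of the gradients.) Hence
$$\ell_n(\rho,D)\cdot\sup_{R_0}\Pr\big(|\partial_V(R)|\ge1/D\big)\ge1.\tag{2}$$

Second, let $\pi$ be the nearest-point projection of $\mathbb R$ onto $[y_j,y_i]$, and put $y^{ij}=(\pi(y_k)-\pi(0))_k$. Then $y^{ij}\in\mathcal Y_\rho$ and $L(y^{ij})=y_i-y_j$. Up to translation, this operation preserves the gaps inside $[y_j,y_i]$ and the costs of its subintervals.

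*Proof of Theorem 1.* We first check that
$$\max_{y\in\mathcal Y_\rho}\big(L-G/2\big)=\kappa_n\rho.\tag{3}$$
For $n=2,3$, use $G\ge L/(n-1)$ and $L\le\lambda$. Both are equalities at $y\propto(1,-1)$ and $y\propto(1,0,-1)$, respectively. For $n\ge4$, $G$ is at least the mean of the first and last gaps, so
$$L-G/2\le\tfrac14(3y_1+y_2-y_{n-1}-3y_n)\le\sqrt5\rho/4.$$
Equality holds for $y\propto(3,1,0,\dots,0,-1,-3)$.

For the lower bound, take a maximizer $y$ in (3). The midpoint of any $J\subset[y_n,y_1]$ lies in some $[y_{k+1},y_k]$. These two coordinates contribute at least $|J|-G$ to $\phi_y(J)$. Thus $\phi_y(J)\ge2|J|-G$, and so $2\delta+\Phi_\delta(y)\ge2L-G$. Proposition 2 gives
$$\mathbb E\,\partial_V(R)^2\le e^{-2L}+\sum_{\delta=1}^{\lceil L\rceil}e^{2-2\delta}\Pr\big(|\partial_V(R)|\ge e^{-\delta}\big)\lesssim\rho^2e^{-2\kappa_n\rho}.$$
Summing over the reference points, we find a unit tangent vector whose image under the differential of $F$ has norm $\lesssim\sqrt\ell\,\rho\,e^{-\kappa_n\rho}$. The Lipschitz constant of $F$ is $\gtrsim\sqrt\ell$, which proves the lower bound.

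For the upper bound, let $J_{ij}$ be a largest gap of $y(P)$ inside $[y_j,y_i]$. Its cost equals its length, which is $G(y^{ij})$. Proposition 4 provides $\varepsilon$ with
$$\varepsilon^2\Pr(s_U\ge\varepsilon)\gtrsim\rho^{-2}e^{G(y^{ij})-2L(y^{ij})}\ge\rho^{-2}e^{-2\kappa_n\rho}.$$
Now apply Lemma 1(b). $\square$

*Proof of Theorem 2.* By (2) and Proposition 2,
$$\ell_n(\rho,D)\gtrsim\frac{e^{H_n(\rho,\log D)}}{1+\log D}.\tag{4}$$
Since $H_n(\rho,0)=\tau_n\rho$ and $H_n$ is Lipschitz in $\delta$, this gives the exponent $\tau_n$. The other lower bounds follow from (2) and Proposition 3, noting that $h_-=\tau_n$ for $n\le3$.

Proposition 5(b) with $\sqrt D$ in place of $D$, followed by Lemma 1(a), gives the upper exponent $\sigma_n$. This equals $h_+$ when $D<12$. For $D\ge12$, use Proposition 5(a) with $h=\lfloor D^2/144\rfloor\ge D^2/288$, and Lemma 1(a) with $\theta=12/\sqrt{128}$. $\square$

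*Proof of Theorem 3.* The lower bound is (4) if $\log D\le\lambda$. Otherwise it is trivial, since $H_n=0$.

For the upper bound, fix $\delta\ge0$ and let $J_{ij}$ be a cheapest subinterval of $[y_j,y_i]$ of length $(y_i-y_j-\delta)_+$. Its cost is $\Phi_\delta(y^{ij})\le H_n(\rho,\delta)$. Proposition 4 and Lemma 1(a) give
$$\ell_n(\rho,C\rho e^\delta)\lesssim\rho\,e^{H_n(\rho,\delta)}.$$
By the Lipschitz property of $H_n$, this settles $D\ge C\rho$. For smaller $D$, we have $H_n(\rho,\log D)=\tau_n\rho+O(\log\rho)$, and Theorem 2 at distortion $34n^{1/4}$ suffices. $\square$

**Remark 2.** Step 1 of Appendix A, with $L=\lambda$, gives $\Pr(|\partial_V(R)|\ge t)\lesssim e^{-\lambda}/t$. By a union bound, any $\ell$ reference points have distortion $\gtrsim e^\lambda/\ell$ in either norm. So for fixed $\ell$ and large $\rho$, every Fréchet map has larger distortion than the log-Euclidean embedding.

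**Remark 3.** All three theorems hold for $F^p$, $p\ge1$, with constants also depending on $p$. For the upper bounds, $(d(\cdot,R_t)^p-t^p)/(pt^{p-1})$ has the same $C^1$ limit as before. Inequality (2) is unchanged, since the Lipschitz constant dominates the gradient of each coordinate.

For the Euclidean lower bound, let $M_i=\max_{\mathcal B_\rho}d(\cdot,R_i)$ and fix a diameter of the ball. By convexity and the triangle inequality, $d(\cdot,R_i)\ge M_i/2$ at one of its endpoints. The proof of Theorem 1 then applies with $\sum_iM_i^{2p-2}$ in place of $\ell$.

## 4. Conclusion and future perspectives

Theorems 1 and 3 come from one quantity, the cost of an interval in the logarithmic spectrum. This cost bounds how often an arbitrary reference point detects a tangent direction, and random distant reference points attain the resulting rates.

Two questions remain. The first is the exact exponent for $1+\epsilon_n<D<34n^{1/4}$. The second is the extension to other symmetric spaces. The direction in Proposition 2 belongs to the highest root of $\mathit{SPD}(n)$, which suggests a general formula in terms of the root system.

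## Appendix A. Proof of Proposition 2

Call $R$ *active* if $|\partial_V(R)|\ge e^{-\delta}$, and put $\omega=(L-\delta)_+$. Since $\Phi_\delta(y)\le(n+1)\omega$, we may assume that $\omega$ exceeds a large constant. Then $\eta=e^{-\omega/2}$ is small.

Let $O_\vartheta$ be the rotation by $\vartheta$ of the plane $\Pi=\operatorname{span}(e_1,e_n)$. The law of $R$ is invariant under $R\mapsto O_\vartheta^{\mathsf T}RO_\vartheta$. We bound the active fraction of each orbit, and then the probability that an orbit contains an active point.

**Step 1: a single orbit.** Fix $R$. Let $X_\vartheta=O_\vartheta XO_\vartheta^{\mathsf T}$ and $f(\vartheta)=d(X_\vartheta,R)$. Differentiation gives
$$|f'(\vartheta)|=2\sqrt2\,\sinh(L)\,|\partial_V(O_\vartheta^{\mathsf T}RO_\vartheta)|.$$
Also $f^2=\sum_j\log^2\mu_j$, where the $\mu_j$ are the roots of $\det(X_\vartheta-\mu R)$. Hence $|f'|\le\sqrt n\max_j|\mu_j'/\mu_j|$ almost everywhere.

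This determinant is a polynomial of bounded degree in $\mu$ and $e^{\pm2i\vartheta}$. Its leading and constant coefficients in $\mu$ are nonzero constants. Its roots are therefore finite and nonzero for all complex $\vartheta$, and they have $O(1)$ branch points modulo $\pi$.

Take a disc of radius $r\le1$ about a real point $\vartheta$, containing no branch point. A nonconstant branch $\mu$ takes each value $O(1)$ times on it, as one sees from the irreducible factor that it satisfies. By Bloch's theorem, the image of $\log\mu$ contains a disc of radius $cr|\mu'(\vartheta)/\mu(\vartheta)|$. This radius must be $O(1)$, since otherwise the disc would contain too many points congruent modulo $2\pi i$. Thus $|\mu'(\vartheta)/\mu(\vartheta)|\lesssim1/r$.

Consequently, for large $T$, the inequality $|f'|\ge T$ can hold only within $C/T$ of a branch point. The active fraction of each orbit is therefore $\lesssim e^\delta/\sinh L\lesssim e^{-\omega}$.

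**Step 2: an invariant necessary condition.** Suppose $R$ is active. By (1), $A$ has a unit eigenvector $w$ with $|w_1w_n|\gtrsim e^{-\delta}$. Let $\mu$ be its eigenvalue. There is an integer $a\in[0,\delta]$ with
$$|w_1|\gtrsim e^{-a},\qquad|w_n|\gtrsim e^{a-\delta}.$$
Set $J=[\alpha,\beta]=[y_n+\delta-a,\ y_1-a]$. This interval has length $\omega$. Let $\gamma$ be its midpoint.

The vectors $z=gw$ and $z'=g^{-1}w$ satisfy
$$\|z\|\gtrsim e^\beta,\qquad\|z'\|\gtrsim e^{-\alpha},\qquad z^{\mathsf T}R^{-1}z=\mu,\qquad z'^{\mathsf T}Rz'=1/\mu.$$
Let $W$ be the span of the eigenvectors of $R$ with eigenvalue at least $e^{2\gamma}/\mu$. Then $\operatorname{dist}(z,W)\le e^\gamma$ and $\operatorname{dist}(z',W^\perp)\le e^{-\gamma}$. After normalizing $z$ and $z'$, both distances are $\lesssim\eta$. In particular $1\le\dim W\le n-1$.

Split $\{2,\dots,n-1\}$ into $I=\{i:y_i>\gamma\}$ and its complement $I'$. Put
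$$t_i=e^{-\operatorname{dist}(y_i,\mathbb R\setminus J)}\ge\eta.$$
Since $|z_i|\le e^{y_i}$, the coordinates of $z/\|z\|$ are $\lesssim t_i$ on $I$ and $\lesssim\eta$ on $I'$. The same holds for $z'/\|z'\|$ with $I$ and $I'$ exchanged.

Let $\mathbb S$ and $\mathbb S'$ be the unit spheres of $\Pi\oplus\mathbb R^I$ and $\Pi\oplus\mathbb R^{I'}$. Projecting and renormalizing, we obtain $(\zeta,\zeta')\in\mathbb S\times\mathbb S'$ with
$$|\zeta_i|\le Ct_i\ \ (i\in I),\qquad|\zeta_i'|\le Ct_i\ \ (i\in I'),\tag{5}$$
$$\operatorname{dist}(\zeta,W)\le C\eta,\qquad\operatorname{dist}(\zeta',W^\perp)\le C\eta.\tag{6}$$
The existence of such a pair is invariant under rotations of $\Pi$. There are at most $1+\delta$ choices of $J$. Moreover, $W$ is one of the $n-1$ spans of the first $k$ vectors of a fixed ordered eigenbasis of $R_0$, rotated by $U$. Each of these subspaces is uniformly distributed.

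**Step 3: the probability of this condition.** Fix $J$ and $k$. For a fixed pair $(\zeta,\zeta')$, condition (6) is impossible unless
$$|\langle\zeta,\zeta'\rangle|\lesssim\eta.\tag{7}$$
In that case it has probability $\lesssim\eta^{n-1}$. To see this, perturb the pair by $O(\eta)$ to make it orthonormal, then fix $W$ and rotate the pair instead. The condition on $\zeta$ has probability $\lesssim\eta^{n-k}$. Given $\zeta$, the vector $\zeta'$ is uniform on the sphere of $\zeta^\perp$, and its projection on $W\cap\zeta^\perp$ must be $O(\eta)$. This has probability $\lesssim\eta^{k-1}$.

We next measure the set of pairs satisfying (5) and (7). Write the $\Pi$-components in polar coordinates $(r,\psi)$ and $(r',\psi')$. The surface measure of $\mathbb S$ is $d\psi\,d\zeta_I$, and likewise for $\mathbb S'$. Condition (7) reads $rr'|\cos(\psi-\psi')|\lesssim\eta$, which leaves angular measure $\lesssim\eta/(rr')$.

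Now $d\zeta_I/r$ is the surface measure of a unit hemisphere in $\mathbb R\oplus\mathbb R^I$. The part satisfying (5) has measure $\lesssim\prod_It_i$, because the cone over it lies in a box of comparable volume. The same holds for $\zeta'$. So the pairs satisfying (5) and (7) have measure $\lesssim\eta\prod_it_i$.

By Fubini's theorem, the expected measure of the set of pairs satisfying (5) and (6) is $\lesssim\eta^n\prod_it_i$. If one such pair exists, its whole $\eta$-neighborhood satisfies the same conditions with a larger constant. That neighborhood has measure $\gtrsim\eta^n$, since $\dim(\mathbb S\times\mathbb S')=n$. By Markov's inequality, a pair exists with probability
$$\lesssim\prod_it_i=e^{\omega-\phi_y(J)}.$$
Summing over $J$ and $k$ and multiplying by the bound of Step 1 proves the proposition. $\square$

## Appendix B. Proof of Proposition 3

**Part (a).** Let $h=\lfloor n/4\rfloor\ge n/8$ and $a=\rho/(2\sqrt{2h})$. Take $y$ with $h$ entries equal to $a$, $h$ entries equal to $-a$, and the rest zero. Take
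$$V=\frac1{\sqrt{2h}}\sum_{i\le h}\big(e_ie_{n+1-i}^{\mathsf T}+e_{n+1-i}e_i^{\mathsf T}\big).$$
Let $E$ and $E'$ be the projections onto the first and last $h$ coordinates. If $|\partial_V(R)|\ge1/D$, then (1) gives
$$\sum_w\|Ew\|^2\|E'w\|^2\ge\frac h{2D^2}.$$

Let $\mu$ be a median eigenvalue of $A$, weighted by these summands. Let $Z$ and $Z'$ be the spectral subspaces of $A$ for eigenvalues $\le\mu$ and $\ge\mu$. Then $E|_Z$ and $E'|_{Z'}$ both have squared Frobenius norm at least $h/(4D^2)$. Each has rank at most $h$ and operator norm at most $1$. Hence each has at least $q=\lceil h/(8D^2)\rceil$ singular values $\ge1/(3D)$.

Let $W$ be the span of the eigenvectors of $R$ with eigenvalue $\ge1/\mu$. For $w\in Z$ we have $(gw)^{\mathsf T}R^{-1}(gw)\le\mu\|w\|^2$, so $\operatorname{dist}(gw,W)\le\|w\|$. Also $\|gw-e^aEw\|\le\|w\|$. Therefore the range of $E$ contains $q$ orthonormal vectors whose projections on $W^\perp$ have norm at most $\eta=6De^{-a}$. The same argument with $g^{-1}$ gives $q$ orthonormal vectors in the range of $E'$ whose projections on $W$ have norm at most $\eta$. We may assume $\eta<1$.

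Put $n'=\lceil n/2\rceil$. Either $W$ contains the first $n'$ eigenvectors of $R$, or $W^\perp$ contains the last $n'$. Each of these two spans is a uniformly distributed subspace.

A fixed orthonormal $q$-tuple has projection $O(\eta)$ on a uniform $n'$-dimensional subspace with probability $\lesssim\eta^{qn'}$. Indeed, fix the subspace instead, and realize the tuple as the polar factor of an $n\times q$ Gaussian matrix $\Gamma$. This factor is independent of the event $\|\Gamma\|\le1$. On that event, the condition forces $qn'$ independent Gaussian coordinates to be $O(\eta)$.

The orthonormal $q$-tuples in $\mathbb R^h$ have an $\eta$-net of size $\lesssim\eta^{-qh}$. The total probability is thus $\lesssim\eta^{q(n'-h)}\le\eta^{qn/4}$. Finally,
$$\frac{aqn}4\ge\frac{\sqrt h\,n\rho}{64\sqrt2\,D^2}\ge\frac{n^{3/2}\rho}{256D^2}.$$

**Part (b).** Take $y_i\propto n+1-2i$ with $\|y\|=\rho/2$. Take $V$ with distinct eigenvalues and with an orthogonal eigenvector matrix all of whose minors are nonzero.

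Suppose $|\partial_V(R)|\ge1/D$ with $D$ close enough to $1$. Then $\log A/\|\log A\|$ is close to $\pm V$. Hence $A^{-1}=OM^2O^{\mathsf T}$, where $M$ is positive diagonal with decreasing entries, and $O$ is orthogonal with leading principal minors bounded away from zero.

Factor $O=NT$, with $N$ lower triangular, $T$ upper triangular, and $N^{\pm1},T^{\pm1}$ bounded. Then $R=YY^{\mathsf T}$, where
$$Y=gOM=N'\Sigma T',\qquad N'=gNg^{-1},\quad\Sigma=gM,\quad T'=M^{-1}TM.$$
Since $g$ and $M$ have decreasing entries, $N'$, $T'$ and their inverses are bounded. So the singular values of $Y$ are comparable to the entries of $\Sigma$.

Let $K$ be a fixed decreasingly ordered eigenbasis of $R_0$, rotated by $U$. It is Haar distributed. The matrix $\Sigma^{-1}K^{\mathsf T}Y$ is bounded, and hence so is $\Sigma^{-1}K^{\mathsf T}N'\Sigma$. For $i>j$, this gives
$$|(K^{\mathsf T}N')_{ij}|\lesssim\Sigma_{ii}/\Sigma_{jj}\le e^{y_i-y_j}.$$
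For $i\le j$, the bound $Ce^{y_i-y_j}$ is trivial. Thus $g^{-1}K^{\mathsf T}N'g=(g^{-1}K^{\mathsf T}g)N$ is bounded, and so $|(K^{\mathsf T})_{ij}|\lesssim e^{y_i-y_j}$.

For large $\rho$, this puts $K^{\mathsf T}$ near a diagonal sign matrix. There the entries below the diagonal are local coordinates on $O(n)$. The probability is therefore $\lesssim\prod_{i>j}e^{y_i-y_j}=e^{-\sigma_n\rho}$. For bounded $\rho$ the claim is trivial. $\square$

## Appendix C. Proof of Proposition 4

We may assume $P=g^2$ with $g=\operatorname{diag}(e^{y_i})$. Put $M=g^{-1}Qg^{-1}$. If $W$ has dimension $k$ and $\Omega$ is the wedge product of a basis of $gW$, then
$$\frac{\det(Q|W)}{\det(P|W)}-1=\frac{f}{\|\Omega\|^2},\qquad f=\big\langle(\wedge^kM-\mathrm{Id})\,\Omega,\Omega\big\rangle.\tag{8}$$

**A box of subspaces.** Fix $i<j$. Write $J_{ij}=[\alpha,\beta]$, with length $\omega$ and midpoint $\gamma$. Choose $k$ with $i\le k<j$ and $y_k\ge\gamma\ge y_{k+1}$. Let $S=\{1,\dots,k\}$ and $S'=(S\setminus\{i\})\cup\{j\}$.

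Below, $a$ ranges over $S\setminus\{i\}$, and $l$ over the indices outside $S\cup\{j\}$. Consider the subspaces $W$ with basis
$$u_0=e_j+x_0e_i+\sum_lx_le_l,\qquad u_a=e_a+x_ae_i+\sum_lx_{la}e_l,$$
where
$$|x_0|\le e^{-\omega},\qquad|x_l|\le e^{-(y_l-\alpha)_+},\qquad|x_a|\le e^{-(\beta-y_a)_+},\qquad|x_{la}|\le1.$$
This is a box in a bounded part of a standard chart of the Grassmannian, where the invariant measure is comparable to Lebesgue measure. Its measure is $\gtrsim e^{-\phi_y(J_{ij})}$.

Let $\Omega$ be the wedge product of $e^{\omega-y_i}gu_0$ and the vectors $e^{-y_a}gu_a$. Their entries are bounded in absolute value as follows.

| Vector | Entry in row $i$ | Other entries |
|---|---|---|
| $e^{\omega-y_i}gu_0$ | $1$ | $e^{\beta-y_i}$ |
| $e^{-y_a}gu_a$ | $e^{y_i-\beta}$ | $1$ |

Each term of a $k\times k$ minor uses row $i$ at most once. If it takes that row from some $u_a$, it takes another row from $u_0$, and the two exponential factors cancel. Hence $\|\Omega\|\lesssim1$ throughout the box.

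The function $f$ in (8) is a polynomial of bounded degree on the box. After rescaling the box to a cube, equivalence of norms bounds its gradient by $C\sup|f|$. Therefore $|f|\ge\frac12\sup|f|$ on a fraction $\gtrsim1$ of the box.

Now set all parameters other than $x_0$ to zero. Then
$$\Omega=te_S\pm\varepsilon e_{S'},\qquad\varepsilon=e^{\omega-(y_i-y_j)}\le1,$$
where $e_S,e_{S'}$ are coordinate wedge products and $t$ ranges over $[-1,1]$. The coefficients of $t^2$ and $t$ in $f$ show that
$$\sup|f|\gtrsim\varepsilon\,\theta_{ij},\qquad\theta_{ij}:=|\det M_{S,S}-1|+|\det M_{S',S}|.$$
The function $k^{-1/2}\log\det(\,\cdot\,|W_k)$ is one of the $b_{U,\xi}$. So, with probability $\gtrsim e^{-\phi_y(J_{ij})}$,
$$d(P,Q)\,s_U(P,Q)\gtrsim\varepsilon\min\{1,\theta_{ij}\}.\tag{9}$$
Taking $k=n$ shows in addition that $d(P,Q)\,s_U(P,Q)\gtrsim\min\{1,|\det M-1|\}$ for every $U$.

**These minors control $M$.** Let $\theta$ be the largest of $|\det M-1|$ and the $\theta_{ij}$. We claim that $\theta\gtrsim\min\{1,d(P,Q)\}$. We may assume that $\theta$ is small.

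Write $M=N\Delta N^{\mathsf T}$, with $N$ unit lower triangular and $\Delta$ diagonal. The pair $(k,k+1)$ uses $S=\{1,\dots,k\}$, so all leading principal minors of $M$ are $1+O(\theta)$. Thus $\Delta=\mathrm{Id}+O(\theta)$. For a general pair $i<j$, Cramer's rule gives
$$\frac{\det M_{S',S}}{\det M_{S,S}}=\det N_{S',S}=\pm\Big(N_{ji}+\sum_{i<r\le k}N_{jr}(N^{-1})_{ri}\Big).$$
The sum involves only entries of $N$ closer to the diagonal than $N_{ji}$. Induction on $j-i$ yields $N=\mathrm{Id}+O(\theta)$. Hence $M=\mathrm{Id}+O(\theta)$, which proves the claim.

Since $d(P,Q)\le2\rho$, the claim gives $\min\{1,\theta\}\gtrsim d(P,Q)/\rho$. The proposition follows from (9), or from the bound for $k=n$. $\square$

## Appendix D. Proof of Proposition 5

**Lemma 2.** *Let $g=\operatorname{diag}(e^{y_i})$ with $y$ nonincreasing. Let $w$ be a unit vector in $\operatorname{span}(e_1,\dots,e_a)$, and let $u$ be a standard Gaussian vector. For $0<\eta<1$,*
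$$\Pr\Big(\Big\|\frac{gu}{\|gu\|}-w\Big\|\le\eta\Big)\ge c_{n,\eta}\exp\Big(-\sum_{i\le a}(y_i-y_a)\Big).$$

*Proof.* The event contains the box
$$|u_i-e^{y_a-y_i}w_i|\le\frac\eta{2\sqrt n}\min\{1,e^{y_a-y_i}\},\qquad1\le i\le n.$$
This box has the required volume and lies in $[-2,2]^n$. $\square$

We realize $U$ as the Gram–Schmidt orthonormalization of independent Gaussian vectors $u_1,\dots,u_n$. Let $V=\log(P^{-1/2}QP^{-1/2})$, with eigenvalues $v_1\ge\dots\ge v_n$. Thus $d(P,Q)=\|v\|$. Put $\nu=\max_i|v_i|$.

Let $\tilde w_1,\dots,\tilde w_n$ be the orthonormalization of $P^{1/2}u_1,\dots,P^{1/2}u_n$. Differentiating $b_{U,\xi}$ at $P$ along the geodesic to $Q$, and using convexity, gives
$$b_{U,\xi}(Q)-b_{U,\xi}(P)\ge\sum_j\xi_j\,\tilde w_j^{\mathsf T}V\tilde w_j.\tag{10}$$

**Part (a), when $\nu^2\ge\|v\|^2/(8h)$.** We use only the functions $\log u^{\mathsf T}Pu$ and $\log u^{\mathsf T}P^{-1}u$, with $u$ a uniform unit vector. They are the $b_{U,\xi}$ for $\xi=e_1$ and $\xi=-e_n$. It suffices to obtain a difference of at least $\nu/4$ with probability $\gtrsim e^{-\tau_n\rho}$.

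Let $X$ be the point at time $t\in[0,1]$ on the geodesic from $P$ to $Q$, and let $y=y(X)\in\mathcal Y_\rho$. Then
$$\sum_i(y_i-y_n)+\sum_i(y_1-y_i)=nL(y)\le2\tau_n\rho.$$
Apply Lemma 2 with $a=n$. For at least one sign, the direction $w$ of $X^{\pm1/2}u$ lies in any prescribed cap of fixed radius with probability $\gtrsim e^{-\tau_n\rho}$. For that sign, in a suitable orthonormal basis,
$$\log\frac{u^{\mathsf T}Q^{\pm1}u}{u^{\mathsf T}P^{\pm1}u}=\log\frac{\sum_iw_i^2e^{\pm(1-t)v_i}}{\sum_iw_i^2e^{\mp tv_i}}.\tag{11}$$

If $\nu\le14$, take $t=0$ and a cap about a basis vector $e_j$ with $|v_j|=\nu$. We have $|e^{\pm(v_i-v_j)}-1|\le2\nu e^{28}$. So on a cap of small absolute radius, (11) is within $\nu/2$ of $\pm v_j$.

If $\nu>14$, take a cap on which $w_1^2,w_n^2\ge1/3$. At $t=0$, the absolute value of (11) is within $\log3$ of $|v_1|$ or of $|v_n|$, according to the available sign. At $t=1/2$, it is within $\log3$ of $|v_1+v_n|/2$ for either sign. One of these two choices of $t$ gives at least $\nu/3-\log3\ge\nu/4$.

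**Part (a), when $\nu^2<\|v\|^2/(8h)$.** In this case $8h\le n$. After exchanging $P$ and $Q$ if necessary, we may assume $\sum_i(v_i)_+^2\ge\|v\|^2/2$. Diagonalize $P$ and put $y=y(P)$.

Let $r$ be the number of indices $j\ge1$ with $2jh\le n$ and $v_{2jh}>0$. Grouping the eigenvalues into blocks of length $2h$ gives
$$2h\sum_{j\le r}v_{2jh}^2\ge\sum_{i\ge2h}(v_i)_+^2\ge\frac{\|v\|^2}2-2h\nu^2\ge\frac{\|v\|^2}4.\tag{12}$$

Choose unit vectors $w_1,\dots,w_r$ successively. Take $w_j$ in the span of the first $2jh$ eigenvectors of $V$, orthogonal to $w_1,\dots,w_{j-1}$ and to the last $jh$ coordinate vectors. This is possible because $jh+j-1<2jh$. It ensures $w_j^{\mathsf T}Vw_j\ge v_{2jh}$.

For $a=n-jh$ we have $-y_a\le\|y\|/\sqrt{jh}$. Therefore
$$\sum_{i\le a}(y_i-y_a)\le\sqrt n\,\|y\|+\frac{n\|y\|}{\sqrt{jh}}\le\frac{n\rho}{\sqrt{jh}}.$$
Since $r\le n/(2h)$, the sum of these bounds over $j\le r$ is at most $\sqrt2\,n^{3/2}\rho/h$.

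By Lemma 2 and independence, the direction of $P^{1/2}u_j$ is within $\eta$ of $w_j$ for all $j\le r$ with probability at least $c_{n,\eta}\exp(-\sqrt2\,n^{3/2}\rho/h)$. On this event, $\tilde w_j=w_j+O(\eta)$ for $j\le r$.

Take $\xi\propto(v_{2h},v_{4h},\dots,v_{2rh},0,\dots,0)$. By (10) and (12),
$$s_U(P,Q)\ge(8h)^{-1/2}-C\eta\ge(128h)^{-1/2},$$
provided $\eta$ is small enough in terms of $n$.

**Part (b).** Diagonalize $P$ and put $y=y(P)$. Call a complete flag *generic* if it is generated by unit vectors $w_j\in\operatorname{span}(e_1,\dots,e_{n+1-j})$, not necessarily orthogonal. Generic flags are dense, so we may fix a finite $\eta$-dense set of them. Choose a member within $\eta$ of an ordered eigenflag of $V$.

Apply Lemma 2 to its generating vectors, with an accuracy depending only on the finite set. The flag generated by the $P^{1/2}u_j$ is then within $2\eta$ of the eigenflag with probability at least
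$$c_{n,\eta}\exp\Big(-\sum_{i<j}(y_i-y_j)\Big)\ge c_{n,\eta}\,e^{-\sigma_n\rho}.$$
On this event, (10) with $\xi=v/\|v\|$ gives $s_U(P,Q)\ge1-C\eta$. Choose $\eta$ so that this is at least $1/D$. $\square$
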